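\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{Mode Estimation with Partial Feedback:\\
A Short Analysis of Set Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the mode of a distribution does not require identifying every
sample. Arnal, Cabannes and Perchet studied this task when samples are
accessed through yes/no questions, and their main theorem bounds the
number of questions asked by their Set Elimination algorithm. We give a
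short proof of that theorem, for the same algorithm and the same
parameters. Correctness reduces to a sign test. The cost is bounded path
by path, after an initial phase that does not depend on the confidence
level. The only external tool is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

When labels are expensive, a learner may prefer to ask coarse questions
about its data. \citet{ACP} isolated a basic task of this kind: finding
the most likely class of a distribution. Their solution, Set Elimination,
saves questions in two ways. It follows each sample only part of the way
down a search tree, and it discards classes that have become implausible.
Their analysis builds on those of three simpler algorithms. This note
shows that Set Elimination can be analyzed directly, in about two pages.

\subsection{The Partial Feedback Problem}

Let $p$ be an unknown distribution on $\cY=\{y_1,\dots,y_m\}$, with
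$m\ge2$. Write $p_i=p(y_i)$ and $p(S)=\sum_{y\in S}p(y)$. The mode is
assumed unique, and for the analysis the classes are numbered so that
$p_1>p_2\ge\dots\ge p_m\ge0$. The gaps are
\[
  \nabla_i=p_1-p_i\quad(i\ge2),\qquad \nabla_1=\nabla_2 .
\]
Independent samples $Y_1,Y_2,\dots$ from $p$ are hidden from the learner.
A \emph{query} names an index $j$ and a set $S\subset\cY$, and reveals
whether $Y_j\in S$. A sample may be queried several times.

\begin{problem}
Given $\delta\in(0,1)$, find $y_1$ with probability at least $1-\delta$,
using few adaptively chosen queries.
\end{problem}

\subsection{Related Work}

The problem, the algorithm and the bound are due to \citet{ACP}, whose
elimination rule descends from \citet{EMM}. We know of no other proof of
their theorem. We keep two of their ideas: a vanishing slack in the search
threshold confines the search to the part of the tree rebuilt in the
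previous round, and a union bound over all subsets of $\cY$ makes
inaccurate rounds negligible. The geometric growth of weights along a
branch of a Huffman tree, which they also use, is classical \citep{KN}. We
reprove what we need.

Two further devices come from fixed-confidence testing. Comparing two
classes while ignoring all other samples is the classical sign test;
\citet{Jain} use this ``one-versus-one'' reduction for mode estimation
from fully observed samples. Bounding the cost through a concentration
property unrelated to $\delta$ is standard in best-arm identification
\citep{GK}. We use it in the form of a random time of finite expected
cost, as \citet{QKR} do.

\subsection{Performance Metrics}

Let $T$ be the total number of queries, and let $\cS$ be the event that
the algorithm stops and returns $y_1$. Following \citet{ACP}, we require
$\bP(\cS)\ge1-\delta$, and we bound $\E[T\mid\cS]/\ln(1/\delta)$ as
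$\delta\to0$ with $p$ fixed.

\subsection{Summary of Contributions}

The original proof derives correctness and elimination times from the same
$\delta$-dependent confidence events. It must therefore show that the
data-dependent confidence width is comparable to a deterministic one, and
treat early rounds separately. It controls the search by carrying
admissible partitions from one round to the next. Three observations
remove this work (Table~\ref{tab:summary}).
\begin{enumerate}
\item The mode can be eliminated only if it loses a sign test. That test
  is valid in every round, so $p_1$ need not be estimated to prove
  correctness.
\item After an initial phase, a set of active classes passes the empirical
  search threshold \emph{exactly} when its true mass is at least $p_1/2$.
  It is then enough to count such sets along a branch. Neither the number
  of cells in the partition nor a lower bound on their masses is needed.
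\item This initial phase does not depend on $\delta$, and the later rounds
  obey deterministic bounds. One expectation then gives the theorem, with
  a remainder $O(1)$ in place of $o(\ln(1/\delta))$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.17\textwidth}|p{0.45\textwidth}|p{0.27\textwidth}|}
\hline
Step & \citet{ACP} & This note\\
\hline
The mode is kept
& Multiplicative Chernoff bounds, two lemmas on estimating $p_1$, four
  events, two regimes of sample size
& One sign test (Lemma~\ref{lem:safe})\\
\hline
Elimination times
& The same four events, two cases for $p_i$
& One inequality and a limit (Lemma~\ref{lem:time})\\
\hline
Queries per sample
& Persistence of admissible partitions, a lower bound on cell masses with
  an exceptional cell, balanced codes
& Counting heavy nodes (Lemmas~\ref{lem:heavy} and~\ref{lem:depth})\\
\hline
Total cost
& Conditional expectations, round by round
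& One pathwise bound~\eqref{eq:pathwise}\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:summary}
\end{table}

\section{Set Elimination}

The algorithm proceeds in rounds $r=1,2,\dots$, with the schedules
\[
  n_r=2^r,\qquad
  \epsilon_r=\frac1{4m}\Big(\frac23\Big)^{r/2},\qquad
  L_r=\ln\frac{\pi^2mn_r^2}{\delta}.
\]
Round $r$ uses a fresh batch of $n_r$ samples, with empirical distribution
$\hat p_r$. We regard all batches as drawn in advance, so $\hat p_r$ is
defined even if round $r$ is never played.

At the start of round $r$, the algorithm holds a set $A_r$ of
\emph{active} classes and a binary tree $\cT_r$ whose leaves are the
classes. A \emph{node} is a vertex that is not a leaf; it has two
children. Each vertex is identified with the set of classes below it. The
\emph{weight} of a set $S$ is $w_r(S)=\hat p_r(S\cap A_r)$, and we put
\[
  M_r=\max_{y\in A_r}\hat p_r(y),\qquad
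  \eta_r=\frac{M_r}{2}-\epsilon_r,\qquad
  \sigma_r=\sqrt{\frac{24M_rL_r}{n_r}} .
\]
A set $S$ is \emph{heavy} in round $r$ if $w_r(S)\ge\eta_r$. Here is
Algorithm~9 of \citet{ACP}, with its subroutine (their Algorithm~6)
written out.

\paragraph{Algorithm 1 (Set Elimination).}
Start from $A_1=\cY$ and any tree $\cT_1$. When $A_r$ is a singleton,
return its element. Otherwise, play round $r$:
\begin{enumerate}
\item \emph{Filter.} Ask whether each sample of the batch lies in $A_r$,
  and retain those that do.
\item \emph{Search.} Put the root in a heap, and repeatedly extract a
  vertex of largest weight. If it is a node, \emph{split} it: use one
  query per retained sample in it to learn which child contains that
  sample, and put both children in the heap. Stop when the heap is empty,
  or after processing a vertex that is not heavy.
\item \emph{Rebuild.} Delete the split nodes, which leaves a forest. Apply
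  the rule of \citet{Huffman}: merge the two lightest trees under a new
  node, until a single tree $\cT_{r+1}$ remains.
\item \emph{Eliminate.} Take the forest of Step~3 just before the first
  merge that creates a heavy node. Its trees partition $A_r$ into
  \emph{cells}. Obtain $A_{r+1}$ by removing every cell $S$ such that
  $w_r(S)+\sigma_r<M_r$.
\end{enumerate}

The search meets the vertices in order of non-increasing weight. The first
leaf that it meets thus reveals $M_r$ and $\eta_r$, and all earlier
vertices are heavy. In Step~4, a tree that is not a leaf is rooted at an
unsplit node or comes from an earlier merge, so it is not heavy. This
gives two properties:
\begin{itemize}
\item[(P1)] The search splits every heavy node, and at most one other
  node.
\item[(P2)] Every cell is a singleton or has weight at most $M_r/2$.
\end{itemize}
A class of weight $M_r$ is never removed in round $r$, so the active set
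is never empty.

\begin{theorem}[Set Elimination performance]\label{thm:main}
There is a finite $K$, depending only on $p$, such that for every
$\delta\in(0,1)$, Algorithm~1 satisfies $\bP(\cS)\ge1-\delta$ and
\[
  \E[T\mid\cS]\le\frac{\alpha\ln(1/\delta)+K}{1-\delta},
  \qquad\text{where}\qquad
  \alpha=400\,\frac{p_1}{\nabla_2^2}
  +800\sum_{i=1}^m p_i\,\frac{p_1}{\nabla_i^2}\,\log_2\frac{10}{p_1}.
\]
In particular, $\E[T\mid\cS]/\ln(1/\delta)\le\alpha+o(1)$ as $\delta\to0$.
\end{theorem}

This contains Theorem~6 of \citet{ACP}, with universal constants $C_1=400$
and $C_2=800$.\footnote{Their statement prints
$\nabla_i=p(y_1)-p(y_1)$, a misprint for $p(y_1)-p(y_i)$.} The constants
displayed in the original proof are $432$ and $3456$.

\subsection{Proofs}

We use the inequality of \citet{Hoeffding} in the following form. If $X$
is binomial with $k\ge1$ trials and success probability $q$, then for
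$t\ge0$,
\begin{equation}\label{eq:hoeffding}
  \bP(X/k-q\ge t)\le e^{-2kt^2}
  \qquad\text{and}\qquad
  \bP(X/k-q\le -t)\le e^{-2kt^2}.
\end{equation}
Let $\cE$ be the event that $y_1$ is never eliminated. We first show that
$\cE$ is likely. We then bound, on $\cE$, how long each class stays active
and how many queries each sample receives.

\begin{lemma}\label{lem:safe}
$\bP(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
Suppose that $y_1$ is eliminated in round $r$. Then
$\hat p_r(y_1)+\sigma_r<M_r=\hat p_r(y_i)$ for some $i\ge2$. The counts
$a=n_r\hat p_r(y_i)$ and $b=n_r\hat p_r(y_1)$ thus satisfy
$a-b>\sqrt{24aL_r}$. Since $a>b$, this implies
\begin{equation}\label{eq:sign}
  a-b>\sqrt{12(a+b)L_r}.
\end{equation}
Now fix $r$ and $i$, and view \eqref{eq:sign} as an event about batch $r$
alone. It is impossible if $a+b=0$. Given $a+b=k\ge1$, the count $a$ is
binomial with $k$ trials and success probability $p_i/(p_i+p_1)<1/2$, and
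\eqref{eq:sign} reads $a/k-1/2>\sqrt{3L_r/k}$. By \eqref{eq:hoeffding},
its probability is at most $e^{-6L_r}\le e^{-L_r}\le\delta/(m4^r)$.
Summing over $i$ and $r$ gives at most $\delta$.
\end{proof}

Call round $r$ \emph{accurate} if
\[
  |\hat p_r(S)-p(S)|\le\epsilon_r/2\qquad\text{for all }S\subset\cY .
\]
This is a property of batch $r$, and does not involve $\delta$. In the
next three lemmas, we work on $\cE$ and consider rounds that are actually
played. Since $y_1$ is active, accuracy gives $|M_r-p_1|\le\epsilon_r/2$.
A round is \emph{late} if $r\ge r_0$, where the integer $r_0$ depends only
on $p$ and is taken large enough for the next two proofs.

\begin{lemma}\label{lem:time}
If $y_i\ne y_1$ survives a late accurate round $r$, then
$n_r\le100\,p_1\nabla_i^{-2}\ln(1/\delta)$.
\end{lemma}

\begin{proof}
By (P2), the cell of $y_i$ has weight at most
$\max\{\hat p_r(y_i),M_r/2\}\le(M_r+\hat p_r(y_i))/2$. As this cell is
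kept,
\[
  2\sigma_r\ge M_r-\hat p_r(y_i)\ge\nabla_i-\epsilon_r,
\]
and $\nabla_i-\epsilon_r>0$ for large $r$. Squaring and using
$M_r\le p_1+\epsilon_r$, we get
\[
  \frac{\ln(1/\delta)}{n_r}\ge
  \frac{(\nabla_i-\epsilon_r)^2}{96(p_1+\epsilon_r)}
  -\frac{\ln(\pi^2mn_r^2)}{n_r}.
\]
The right-hand side is deterministic, does not involve $\delta$, and tends
to $\nabla_i^2/(96p_1)$. It therefore exceeds $\nabla_i^2/(100p_1)$ for
large $r$.
\end{proof}

We turn to the search. The next lemma removes the sampling noise from the
definition of a heavy set.

\begin{lemma}\label{lem:heavy}
In a late accurate round $r$, we have $\eta_r\ge p_1/3$, and a set $S$ is
heavy if and only if $p(S\cap A_r)\ge p_1/2$.
\end{lemma}

\begin{proof}
The first claim holds for large $r$ because
$\eta_r\ge p_1/2-2\epsilon_r$. For the second, accuracy gives
\begin{equation}\label{eq:margin}
  w_r(S)-\eta_r=p(S\cap A_r)-\frac{p_1}{2}+\theta,
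  \qquad\text{with}\qquad
  \frac{\epsilon_r}{4}\le\theta\le\frac{7\epsilon_r}{4}.
\end{equation}
There are finitely many numbers $p(B)-p_1/2$ with $B\subset\cY$. For large
$r$, adding $\theta$ leaves the negative ones negative and makes the
others positive.
\end{proof}

\begin{lemma}\label{lem:depth}
If rounds $r$ and $r+1$ are late and accurate, the search of round $r+1$
makes at most $D=2\log_2(10/p_1)$ queries about each sample.
\end{lemma}

\begin{proof}
Let $V_1\supset\dots\supset V_k$ be the nodes of $\cT_{r+1}$ that contain
the sample and are heavy in round $r+1$. They form a path starting at the
root. By (P1), the sample receives at most $k+1$ queries.

Since $A_{r+1}\subset A_r$, Lemma~\ref{lem:heavy} shows that each $V_j$
was also a heavy set in round $r$. The heavy nodes of $\cT_r$ were all
split and deleted in that round, so each $V_j$ was created by a Huffman
merge.

Let $j\le k-2$. When $V_{j+1}$ was created, its child $V_{j+2}$ was one of
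the two lightest trees, so every tree left out of that merge weighed at
least $w_r(V_{j+2})$. The sibling of $V_{j+1}$ contains such a tree, which
gives $w_r(V_j)\ge2w_r(V_{j+2})$. Iterating,
\[
  1\ge w_r(V_1)\ge2^{\lfloor(k-1)/2\rfloor}\,\eta_r
  \ge2^{(k-2)/2}\,\frac{p_1}{3}.
\]
Hence $k+1\le3+2\log_2(3/p_1)=\log_2(72/p_1^2)\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the supremum of $r_0$ and the indices of all inaccurate
rounds, played or not. It does not depend on $\delta$. By
\eqref{eq:hoeffding} and a union bound over the subsets of $\cY$, round
$r$ is inaccurate with probability at most
$2^{m+1}e^{-n_r\epsilon_r^2/2}$. Therefore
\[
  \E[2^\rho]\le2^{r_0}+2^{m+1}\sum_{r\ge1}2^r
  \exp\Big(-\frac{(4/3)^r}{32m^2}\Big)<\infty .
\]
The tree has $m-1$ nodes, so no sample ever receives more than $m$
queries. The rounds $r\le\rho+1$ thus cost at most $4m2^\rho$ in total.
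Set $K=4m\E[2^\rho]$.

Let $N_i=200\,p_1\nabla_i^{-2}\ln(1/\delta)$, so that $N_1=N_2\ge N_i$ for
all $i$. Suppose that $\cE$ holds and that a round $r\ge\rho+2$ is played.
Then $n_r\le N_i$ for every $y_i\in A_r$. For $i\ge2$, this is
Lemma~\ref{lem:time} applied to round $r-1$. It follows for $i=1$, because
$A_r$ contains another class. In this round the filter costs $n_r$
queries, and by Lemma~\ref{lem:depth} the search costs at most
$Dn_r\hat p_r(A_r)$. Summing over rounds,
\begin{equation}\label{eq:pathwise}
  T\ind{\cE}\le4m2^\rho+\sum_{r:\,n_r\le N_1}n_r
  +D\sum_{i=1}^m\ \sum_{r:\,n_r\le N_i}n_r\,\hat p_r(y_i).
\end{equation}
The ranges of summation are deterministic, $\E[\hat p_r(y_i)]=p_i$, and
$\sum_{r:\,n_r\le N}n_r\le2N$. Hence
\[
  \E[T\ind{\cE}]\le K+2N_1+2D\sum_{i=1}^mp_iN_i=K+\alpha\ln(1/\delta).
\]
In particular, the algorithm stops almost surely on $\cE$, and it can then
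only return $y_1$. So $\cS=\cE$ up to a null set. By Lemma~\ref{lem:safe},
$\bP(\cS)\ge1-\delta$, and dividing by $\bP(\cS)$ finishes the proof.
\end{proof}

The last step applies equally to any sub-event of $\cS$ of probability at
least $1-\delta$, such as the one on which the original proof conditions.

\subsection*{Aside on Implementation Choices}

The description in \citet{ACP} leaves some latitude, and the proof covers
each choice.
\begin{itemize}
\item Step~2 follows their pseudocode. Their prose splits only the nodes
  of weight strictly above $\eta_r$. By \eqref{eq:margin}, no weight
  equals $\eta_r$ in a late accurate round, so (P1) still holds wherever
  it is used.
\item Step~4 may use any partition that satisfies (P2). This includes
  every $\eta_r$-admissible partition in their sense, since its cells of
  weight at least $\eta_r$ are singletons by definition.
\item Eliminated leaves may be pruned from the tree between rounds. This
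  removes nodes from each path without changing the weights $w_{r+1}$ of
  the others, so Lemma~\ref{lem:depth} is unaffected.
\end{itemize}

\subsection*{Aside on the Remainder Term}

Through Lemma~\ref{lem:heavy}, the constant $K$ depends on how closely the
mass of a set can approach $p_1/2$ from below. This is harmless for fixed
$p$. It can also be avoided by comparing consecutive thresholds, as
\citet{ACP} do. Define accuracy with $\epsilon_r/15$ in place of
$\epsilon_r/2$, which keeps $\E[2^\rho]$ finite. Then
$0.9\,\epsilon_r\le\theta\le1.1\,\epsilon_r$ in \eqref{eq:margin}. Since
$1.1\,\epsilon_{r+1}<0.9\,\epsilon_r$, a set that is heavy in round $r+1$
is heavy in round $r$ whenever both rounds are accurate. This was the only
use of the equivalence in Lemma~\ref{lem:heavy}. The other requirements on
a late round hold once $\epsilon_r\le\nabla_2/200$ and
$\ln(\pi^2mn_r^2)/n_r\le\nabla_2^2/4000$. So $K$ can be chosen as a
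function of $m$ and $\nabla_2$ alone.

\section*{Conclusion}

Set Elimination is correct because the mode rarely loses a sign test. It
is efficient because, after an initial phase of finite expected cost, the
class $y_i$ stays active for $O(p_1\nabla_i^{-2}\ln(1/\delta))$ samples,
and the search asks at most $2\log_2(10/p_1)$ questions about each
retained sample. Proving these two claims from separate events is what
keeps the analysis short.

\end{document}
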